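# Sharp Recovery Thresholds for Marginal Regression with Correlated Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal regression ranks variables by their empirical covariance with the response, and is among the cheapest methods for high-dimensional variable selection. Kolar and Liu gave a sufficient condition for its top $s$ variables to be the $s$ relevant ones under a Gaussian design. We determine how many samples are actually required, in terms of the Gaussian width $w$ of an explicit family of pairwise contrasts and their largest scale $v$. There are three results. i) For standardized sub-Gaussian models with arbitrary correlations, under a nondegeneracy condition and $\log p=o(n)$, we give necessary and sufficient conditions for consistency that match except at the boundary $n\sim w^2$. When $v=o(w)$, the recovery probability jumps from 0 to 1 there. ii) For Gaussian models we prove a finite-sample bound that implies the theorem of Kolar and Liu, together with a converse for standardized designs. iii) For standardized fixed designs with Gaussian noise and $T\gg\log p$ tasks, we find the corresponding threshold for the multitask $\ell_2$ score.

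## 1 Introduction

When the number of candidate variables is very large, a common way to select among them is to correlate each one with the response and keep the highest scores. Consider $n$ independent copies $(\mathbf x_i,y_i)$ of a centered pair $(X,Y)\in\mathbb R^p\times\mathbb R$ with

$$Y=X'\beta+\epsilon,\qquad \mathbb E[X\epsilon]=0,\qquad \mathbb EXX'=\Sigma=(\sigma_{jk}).\tag{1}$$

Let $S$ be the support of $\beta$, with $1\le s=|S|<p$. Put $c=\mathbb EYX=\Sigma\beta$ and $\widehat c=n^{-1}\sum_iy_i\mathbf x_i$. Marginal regression returns the set $\widehat S(s)$ of indices of the $s$ largest $|\widehat c_j|$. Ties count as errors, so

$$\{\widehat S(s)=S\}=\Big\{\min_{j\in S}|\widehat c_j|>\max_{k\notin S}|\widehat c_k|\Big\}.$$

Outside this event no threshold on the scores returns $S$, however it is tuned. The population version of the event is the *faithfulness* condition

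$$\gamma:=\min_{j\in S}|c_j|-\max_{k\notin S}|c_k|>0.\tag{2}$$

Fan and Lv [5] gave conditions under which marginal screening retains all relevant variables. Genovese et al. [8] studied exact recovery under faithfulness and derived a phase diagram for independent Gaussian designs. For such designs, Fletcher et al. [6] obtained sufficient sample sizes with explicit constants, and Roy et al. [14] showed how heterogeneous signals defeat the method. Gao and Stoev [7] found sharp thresholds in sequence models under a weak dependence condition.

For correlated Gaussian designs, Theorem 1 of Kolar and Liu [10] guarantees recovery when $\gamma$ exceeds a quantity $\gamma_n$. This quantity contains the term $8\Lambda_{\max}(\Sigma_{SS})\|\beta\|_2\sqrt{s/n}$, and their bound on the failure probability is never below $2e^{-s/2}$. Wang et al. [17] and Kazemitabar et al. [9] studied which matrices $\Sigma$ give faithfulness uniformly over classes of $\beta$. The sampling bound in [9, Lemma 3] shows that $n\ge C\operatorname{Var}(Y)\gamma^{-2}\log p$ suffices. These sample size conditions are only sufficient, and Section 2.3 shows that they can be too large by an unbounded factor.

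In this paper we identify the critical sample size, including its constant, for each individual $\Sigma$ and $\beta$. The main result, Theorem 1, covers standardized sub-Gaussian models that satisfy a nondegeneracy condition and $\log p=o(n)$. It makes no sparsity, eigenvalue or incoherence assumption.

The main difficulty is the converse. The procedure ignores signs, so the recovery event is a union of $2^s$ polyhedra, and recovery with wrong signs has to be ruled out. Central limit theorems over rectangles, such as [4], treat one polyhedron at a time and in general need $n$ to exceed a higher power of $\log p$. We instead show that recovery with non-negligible probability would survive partial resampling of the data with the same sign pattern. We then show that this is impossible below the threshold.

Section 2 treats a single task and Section 3 treats multiple tasks. The proofs are in the Appendix.

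## 2 Marginal regression with random design

### 2.1 The threshold

Write $\sigma_{00}=\mathbb EY^2>0$ and $V=\operatorname{Cov}(YX)$. Under (2), define the family of $N=2s(p-s)$ *contrasts*

$$\mathcal A=\Big\{\frac{\operatorname{sgn}(c_j)e_j\pm e_k}{|c_j|\pm c_k}:\ j\in S,\ k\notin S\Big\},$$

where the two signs $\pm$ agree. Every $a\in\mathcal A$ satisfies $a'c=1$. With $G\sim\mathcal N(0,V)$, let

$$w=\mathbb E\max_{a\in\mathcal A}a'G,\qquad v^2=\sigma_{00}\max_{a\in\mathcal A}a'\Sigma a.\tag{3}$$

Both numbers depend only on the law of $(X,Y)$ and are unchanged by rescaling $Y$. The Cauchy–Schwarz inequality gives $v\ge1$.

Let $\|\xi\|_{\psi_q}=\inf\{t>0:\mathbb E\exp(|\xi/t|^q)\le2\}$. We assume that, for some $K\ge1$ and all $b\in\mathbb R^p$,

$$\|b'X\|_{\psi_2}\le K\sqrt{b'\Sigma b},\qquad \|Y\|_{\psi_2}\le K\sqrt{\sigma_{00}},\qquad b'Vb\ge K^{-2}\sigma_{00}\,b'\Sigma b.\tag{A}$$

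For jointly Gaussian $(X,Y)$ we have $V=\sigma_{00}\Sigma+cc'$, so (A) holds with an absolute constant for all $\Sigma$, $\beta$ and noise levels. It also holds for a sub-Gaussian design with independent sub-Gaussian noise and bounded signal-to-noise ratio, because then $V\succeq\operatorname{Var}(\epsilon)\Sigma$.

**Theorem 1.** *Consider a sequence of models (1), indexed by $n\to\infty$, that satisfy (A) with a fixed $K$. Assume that $\sigma_{jj}=1$ for $j=1,\dots,p$ and that $\log p=o(n)$.*

*(a) If (2) holds, $v^2=o(n)$ and $\limsup w^2/n<1$, then $\mathbb P[\widehat S(s)=S]\to1$.*

*(b) If (2) holds, $v=o(w)$ and $\liminf w^2/n>1$, then $\mathbb P[\widehat S(s)=S]\to0$.*

*(c) If there is a constant $A$ such that, for each $n$, either (2) fails or $n\le Av^2$, then $\limsup\mathbb P[\widehat S(s)=S]<1$.*

Applying (c) and then (b) along subsequences shows that consistency requires

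$$\gamma>0\ \text{ eventually},\qquad v^2=o(n),\qquad \limsup w^2/n\le1.$$

By (a), these conditions are sufficient once the last inequality is strict. If $v=o(w)$, meaning that no single contrast dominates, the recovery probability passes from 0 to 1 between $n=(1-\varepsilon)w^2$ and $n=(1+\varepsilon)w^2$.

The condition $\log p=o(n)$ cannot be replaced by $\log p=O(n)$. Let $X_1,\dots,X_p,\epsilon$ be independent random signs and $Y=X_1+\epsilon$. Then $V=\operatorname{diag}(1,2,\dots,2)$, condition (A) holds, $v=2$ and $w^2\sim4\log p$. There are $m\sim\operatorname{Bin}(n,1/2)$ rows with $y_i\ne0$. Recovery fails only if an irrelevant column equals plus or minus the first column on all these rows, which has conditional probability at most $p2^{1-m}$. Since $3>2/\log2$, recovery is consistent already at $n=\lceil3\log p\rceil\sim\frac34w^2$.

### 2.2 Gaussian designs

For Gaussian models there are finite-sample bounds with no restriction on the dimension.

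**Theorem 2.** *Let $(X,Y)$ in (1) be jointly Gaussian and assume (2).*

*(a) If $\delta\in(0,1)$ and $n\ge1+\big(w+v\sqrt{2\log(1/\delta)}\big)^2$, then $\mathbb P[\widehat S(s)=S]\ge1-\delta$.*

*(b) If $\Sigma$ has unit diagonal, $n\le w^2$ and $\ell:=\sqrt{n-1}/v>1$, then*

$$\mathbb P[\widehat S(s)=S]\le\exp\Big(-\frac{(w-\sqrt n)^2}{2v^2}\Big)+\frac{2+\log\ell}{\ell}.$$

Thus for standardized Gaussian designs with $v=o(w)$, the transition takes place in the window $\sqrt n=w+O(v)$.

### 2.3 Comparison with earlier conditions

Let the design be Gaussian and the noise be independent $\mathcal N(0,\sigma^2)$. Put $\Lambda=\Lambda_{\max}(\Sigma_{SS})$. For $k\notin S$, put $B_k=\Sigma_{kS}\Sigma_{SS}^{-1}$ and $E_k=X_k-B_kX_S$. Let $\nu_0,\nu_1,\nu_2$ be the largest coordinate standard deviations of $\sigma X_S$, $(\sigma B_kX_S)_k$ and $(\sqrt{\sigma_{00}}E_k)_k$, respectively. The quantity used by Kolar and Liu is

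$$\gamma_n=8\Lambda\|\beta\|_2\big(1+\max_k\|B_k\|_2\big)\sqrt{\frac sn}+\frac4{\sqrt{3n}}\Big(\nu_0\sqrt{\log\tfrac{4s}\delta}+(\nu_1+\nu_2)\sqrt{\log\tfrac{4(p-s)}\delta}\Big).$$

Their theorem states that $\gamma>\gamma_n$ gives recovery with probability at least $1-\delta'$, where $\delta'=3\delta+2e^{-s/2}$.

**Corollary 3.** *In this setting, if $\gamma>\gamma_n$ and $\delta'<1$, then the hypothesis of Theorem 2(a) holds with $\delta'$ in place of $\delta$. Hence Theorem 2(a) implies Theorem 1 of [10].*

To see the size of the gain, take $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1'$ with $0\le\varrho<1$, and $\beta_j=b>0$ on $S$. Then $\gamma=b(1-\varrho)$ and $\sigma_{00}=\sigma^2+b^2s(1-\varrho+\varrho s)$. As in every Gaussian model, $V=\sigma_{00}\Sigma+cc'$ and $a'c=1$ give

$$w=\sqrt{\sigma_{00}}\;\mathbb E\max_{a\in\mathcal A}a'X.\tag{4}$$

Write $X_j=\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_j$ with independent standard normal $\xi_j$, and let $m^2=\sigma_{00}/(b^2(1-\varrho))$. The variables $\sqrt{\sigma_{00}}\,a'X$ are $m(\xi_j-\xi_k)$ and $m(t(\xi_j+\xi_k)+t'\xi_0)$, for some $t\in[0,1]$ and $t'\in[0,2]$. Hence $v\le3m$ and, uniformly in $\varrho$,

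$$w=m\big(\sqrt{2\log s}+\sqrt{2\log(p-s)}+O(1)\big).$$

If $s\to\infty$, then $v=o(w)$ and $\log p=o(w^2)$, so Theorem 1 places the threshold at $w^2$. This compares with earlier conditions as follows.

- For $\varrho=0$, it agrees with the sufficient sample size for correlation thresholding in [6].
- For fixed $\varrho,b,\sigma>0$, it has order $s^2\log p$, whereas $\gamma>\gamma_n$ requires $n\gtrsim s^4$.
- As $\varrho\to1$, the bound $\sigma_{00}\gamma^{-2}\log p$ exceeds it by a factor of order $1/(1-\varrho)$.

## 3 Multitask marginal regression

Following [10], suppose that $\mathbf y_t=\mathbf X\beta_t+\boldsymbol\epsilon_t$ for $t=1,\dots,T$. The design $\mathbf X\in\mathbb R^{n\times p}$ is deterministic, $\Sigma=n^{-1}\mathbf X'\mathbf X$ has unit diagonal, and the $\boldsymbol\epsilon_t$ are independent $\mathcal N(0,\sigma^2I_n)$. Now $S$ is the union of the supports of the $\beta_t$, again with $1\le s<p$. With $\widehat\mu_t=n^{-1}\mathbf X'\mathbf y_t$, the estimator $\widehat S_{\ell_2}(s)$ keeps the $s$ largest scores $q_j=\sum_t\widehat\mu_{tj}^2$.

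Put $\sigma_n^2=\sigma^2/n$ and $\Gamma=\sum_t\Sigma\beta_t\beta_t'\Sigma$. Then

$$\mathbb Eq_j=\Gamma_{jj}+T\sigma_n^2,\qquad \operatorname{Cov}(q_j,q_k)=4\sigma_n^2\Gamma_{jk}\sigma_{jk}+2T\sigma_n^4\sigma_{jk}^2 .$$

Assume that $\min_{j\in S}\Gamma_{jj}>\max_{k\notin S}\Gamma_{kk}$. For a centered Gaussian vector $G$ with the covariance of $q$, define

$$w_T=\mathbb E\max_{j\in S,\,k\notin S}\frac{G_k-G_j}{\Gamma_{jj}-\Gamma_{kk}},\qquad v_T=\max_{j\in S,\,k\notin S}\frac{\sqrt{\operatorname{Var}(G_k-G_j)}}{\Gamma_{jj}-\Gamma_{kk}}.$$

**Theorem 4.** *Consider a sequence of such models with $\log p=o(T)$.*

*(a) If $v_T\to0$ and $\limsup w_T<1$, then $\mathbb P[\widehat S_{\ell_2}(s)=S]\to1$.*

*(b) If $v_T=o(w_T)$ and $\liminf w_T>1$, then $\mathbb P[\widehat S_{\ell_2}(s)=S]\to0$.*

*(c) If $\liminf v_T>0$, then $\limsup\mathbb P[\widehat S_{\ell_2}(s)=S]<1$.*

The condition for the $\ell_2$ score in [10, Theorem 3] is a sufficient one, obtained from a union bound over the variables. When $\log p=o(T)$, Theorem 4 gives the exact boundary, which also accounts for the correlations between the scores.

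## 4 Conclusions

Under the assumptions of Theorems 1 and 4, consistency of marginal regression is decided by two numbers, a Gaussian width and the scale of the noisiest contrast, except on the critical boundary. We have not treated the data-driven choice of $s$, the multitask $\ell_1$ and $\ell_\infty$ scores, or multitask problems with $T=O(\log p)$.

## 5 Appendix

We first state the standard results that are needed and then give the proofs. The letters $C$ and $c_0$ denote positive constants that may depend on $K$ and may change between lines. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm.

### 5.1 Concentration and chaining

**Lemma 5 ([1]).** *Let $z$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function.*

*(i) If $f$ is $L$-Lipschitz, then $\mathbb Ee^{t(f(z)-\mathbb Ef(z))}\le e^{t^2L^2/2}$ for $t\in\mathbb R$, and $\mathbb P[f(z)\ge\mathbb Ef(z)+x]\le e^{-x^2/(2L^2)}$ for $x\ge0$.*

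*(ii) If $f$ is locally Lipschitz, then $\operatorname{Var}f(z)\le\mathbb E\|\nabla f(z)\|_2^2$.*

*(iii) The open $\tau$-neighborhood of a Borel set $B$ has Gaussian measure at least $\Phi(\Phi^{-1}(\mathbb P[z\in B])+\tau)$.*

**Lemma 6 ([16]).** *If $\xi_1,\dots,\xi_n$ are independent and $\|\xi_i\|_{\psi_1}\le B$, then for $x\ge0$,*

$$\mathbb P\Big[\Big|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big|>Bx\Big]\le2e^{-c_0n\min(x,x^2)}.$$

*Consequently, if $\log 2m\le n$, the expected maximum of $m$ such centered averages is at most $CB\sqrt{\log(2m)/n}$.*

**Lemma 7 (majorizing measure theorem, [15]).** *Let $(g_a)_{a\in\mathcal A}$ be a finite centered Gaussian family and $d(a,b)=\|g_a-g_b\|_2$. There are nested partitions $\mathcal P_m$ of $\mathcal A$, with $\mathcal P_0=\{\mathcal A\}$ and $|\mathcal P_m|\le2^{2^m}$, such that*

$$\max_a\sum_{m\ge0}2^{m/2}\operatorname{diam}_d A_m(a)\le C\,\mathbb E\max_ag_a,$$

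*where $A_m(a)$ is the cell of $\mathcal P_m$ that contains $a$.*

We also use the Berry–Esseen theorem and the bound $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. Finally, the Efron–Stein inequality [1] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F$ is a function of independent variables and each $F_i$ does not depend on the $i$th variable.

### 5.2 Maxima of sums of independent vectors

Generic chaining bounds the expected maximum of a sum by its Gaussian counterpart up to a constant factor and a remainder; see for example [4, Lemma C.2]. As an auxiliary step we need a two-sided version with factor close to one. Its proof applies Lindeberg's method to a smoothed maximum, as in Chatterjee [2]. The smoothing is McFadden's nested logit function [11], built on the partitions of Lemma 7.

**Lemma 8.** *Let $g$ and $d$ be as in Lemma 7, with $|\mathcal A|=N\ge2$ and $w=\mathbb E\max_ag_a$. Let $\zeta,\zeta^1,\dots,\zeta^n$ be i.i.d. centered vectors in $\mathbb R^{\mathcal A}$ such that, for all $a,b$,*

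$$\|\zeta_a-\zeta_b\|_{\psi_1}\le Kd(a,b),\qquad |\mathbb E(\zeta_a-\zeta_b)^2-d(a,b)^2|\le\kappa\, d(a,b)^2,\qquad \|\zeta_a\|_{\psi_1}\le Kv.$$

*Put $Z=n^{-1/2}\sum_i\zeta^i$ and $\varepsilon=(\log N/n)^{1/4}$. If $\kappa+\varepsilon\le c_0$, then*

$$\mathbb E\big|\max_aZ_a-w\big|\le C(\kappa+\varepsilon)w+Cv.$$

*Proof.* If $w=0$, then $d\equiv0$, all coordinates of $Z$ coincide, and the claim is immediate. Assume that $w>0$.

*Step 1: a smooth maximum.* Let $M\ge1$ be the least integer with $2^{2^M}\ge N$, so that $2^M\le C\log N$. Take $\mathcal P_0,\dots,\mathcal P_{M-1}$ from Lemma 7 and let $\mathcal P_M$ consist of the singletons. The cells, labeled by their levels, form a tree. For a cell $A$ of level $m$ put

$$\theta_A=\frac{2^{m/2}}{\varepsilon(\operatorname{diam}_dA+2^{-m}w)}.$$

If $B$ is a child of $A$, then $\theta_B\ge\sqrt2\,\theta_A$. For $u\in\mathbb R^{\mathcal A}$, set $F_{\{a\}}(u)=u_a$ at the leaves and

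$$F_A=\theta_A^{-1}\log\sum_{B\text{ child of }A}e^{\theta_AF_B}$$

at the other cells. Let $F$ be the function at the root. A cell of level $m$ has at most $2^{2^{m+1}}$ children, so Lemma 7 gives

$$0\le F(u)-\max_au_a\le\max_a\sum_{m<M}2^{m+1}/\theta_{A_m(a)}\le C\varepsilon w.\tag{5}$$

The numbers $\pi(B|A)=e^{\theta_A(F_B-F_A)}$ are transition probabilities on the tree. Let $\pi(a|A)$ be their product along the path from $A$ to the leaf $a\in A$, and write $\pi_a$ when $A$ is the root. Then $\partial_aF_A=\pi(a|A)$ for $a\in A$. Let $\theta_A^-$ be the value of $\theta$ at the parent of $A$, with $\theta_A^-=0$ at the root. Summation by parts gives

$$\log\pi_a=\theta_{A_{M-1}(a)}u_a-\sum_{m<M}\big(\theta_{A_m(a)}-\theta^-_{A_m(a)}\big)F_{A_m(a)}.$$

Therefore, for $a\ne b$,

$$H_{ab}:=-\partial_a\partial_bF=\sum_{A\ni a,b}(\theta_A-\theta_A^-)\,\pi_a\,\pi(b|A),\tag{6}$$

and every term is nonnegative. Since $\sum_a\pi_a=1$, the rows of the Hessian sum to zero. Hence $x'\nabla^2F\,x=\sum_{a<b}H_{ab}(x_a-x_b)^2$.

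*Step 2: the effect of one summand.* Fix $u$, and let $x$ be a centered random vector with $\|x_a-x_b\|_{\psi_1}\le K_1d(a,b)/\sqrt n$. Here $K_1$ depends only on $K$ and is large enough to cover both $x=\zeta/\sqrt n$ and $x=\sqrt{2/n}\,g$. Put $\lambda_m=K_12^{m/2}/(\varepsilon\sqrt n)$. Then

$$\sum_{m\le M}(M-m)\lambda_m\le C\lambda_M\le C\varepsilon\le1.\tag{7}$$

Suppose that $\|\xi_l\|_{\psi_1}\le t\le1$ for all $l$ and that $p_l$ are deterministic probability weights. Then $\|\log\sum_lp_le^{\xi_l}\|_{\psi_1}\le t$. Indeed, the absolute value of this logarithm is at most $\log\sum_lp_le^{|\xi_l|}$, and Jensen's inequality applies to the power $1/t$.

For $a\in A$ let $D_A^a=F_A(u+x)-F_A(u)-x_a$. We claim that, for cells of level $m$,

$$\|\theta_AD_A^a\|_{\psi_1}\le(M-m)\lambda_m.\tag{8}$$

At level $M$ both sides vanish. For $m<M$, choose a point $b(B)$ in each child $B$ of $A$. With $\pi(B|A)$ evaluated at $u$,

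$$\theta_AD_A^a=\log\sum_B\pi(B|A)\exp\big\{\theta_AD_B^{b(B)}+\theta_A(x_{b(B)}-x_a)\big\}.$$

By downward induction, each exponent has $\psi_1$ norm at most $(M-m-1)\lambda_{m+1}/\sqrt2+\lambda_m=(M-m)\lambda_m$. The preceding observation now proves (8).

When $u$ is replaced by $u+x$, $\log\pi(B|A)$ changes by $\theta_A(D_B^b-D_A^b)$, for any $b\in B$. By (8), this change has $\psi_1$ norm at most $2(M-m)\lambda_m$. By (7), each $\pi_a$ and each product $\pi_a\pi(b|A)$ is therefore multiplied by a factor $r$ with $\|\log r\|_{\psi_1}\le C\varepsilon$. Since $|r-1|\le|\log r|e^{|\log r|}$, we have $\|r-1\|_4\le C\varepsilon$ when $\varepsilon$ is small. The same argument applies to $tx$ for $t\in[0,1]$. Using (6), we obtain

$$\|\pi_a(u+tx)\|_4\le2\pi_a(u),\qquad \|H_{ab}(u+tx)-H_{ab}(u)\|_4\le C\varepsilon H_{ab}(u).\tag{9}$$

*Step 3: replacement.* Taylor's formula with integral remainder, $\mathbb Ex=0$, (9) and the Cauchy–Schwarz inequality give

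$$\Big|\mathbb EF(u+x)-F(u)-\frac12\sum_{a<b}H_{ab}(u)\,\mathbb E(x_a-x_b)^2\Big|\le\frac{C_1\varepsilon}{2n}\sum_{a<b}H_{ab}(u)\,d(a,b)^2,$$

where $C_1$ depends only on $K$. Let $h=\kappa+2C_1\varepsilon\le1$. Since $H_{ab}\ge0$, for every $u$,

$$\mathbb EF\Big(u+\sqrt{\tfrac{1-h}n}\,g\Big)\le\mathbb EF\Big(u+\tfrac{\zeta}{\sqrt n}\Big)\le\mathbb EF\Big(u+\sqrt{\tfrac{1+h}n}\,g\Big).$$

Replacing the summands of $Z$ one at a time yields $\mathbb EF(\sqrt{1-h}\,g)\le\mathbb EF(Z)\le\mathbb EF(\sqrt{1+h}\,g)$. By (5), $|\mathbb EF(Z)-w|\le C(\kappa+\varepsilon)w$.

The first bound in (9) gives, for every $u$,

$$\|F(u+\zeta/\sqrt n)-F(u)\|_2\le\frac2{\sqrt n}\sum_a\pi_a(u)\|\zeta_a\|_4\le\frac{Cv}{\sqrt n}.$$

The Efron–Stein inequality then gives $\operatorname{Var}F(Z)\le Cv^2$. Another application of (5) completes the proof. □

### 5.3 Proof of Theorem 1

Rescale $Y$ so that $\sigma_{00}=1$, and change the signs of the variables so that $c_j\ge0$ for all $j$. Put $U=\sqrt n\,\widehat c$. When (2) holds, write

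$$a'U=\sqrt n+Z_a,\qquad Z_a=n^{-1/2}\sum_i(y_i\,a'\mathbf x_i-1),\qquad a\in\mathcal A.$$

Let $g_a=a'G$ and $\zeta_a=Ya'X-1$. Then $\|\zeta_a-\zeta_b\|_2=d(a,b)$, and (A) gives

$$\|\zeta_a-\zeta_b\|_{\psi_1}\le K^2\sqrt{(a-b)'\Sigma(a-b)}\le K^3d(a,b),\qquad \|\zeta_a\|_{\psi_1}\le Cv.$$

Since $\log N=o(n)$, Lemma 8 applied to $\zeta$ and to $-\zeta$ shows that, for each choice of sign,

$$\max_a(\pm Z_a)=w+o_P(w)+O_P(v).\tag{10}$$

**Part (a).** By (10), $\min_aa'U>0$ with probability tending to one. On this event $U_j>|U_k|$ for all $j\in S$ and $k\notin S$.

**Part (b).** Fix $\alpha\in(0,1/2)$ such that $\sqrt n\le(1-2\alpha)w$ for large $n$. Suppose, for a contradiction, that $\mathbb P[\widehat S(s)=S]\ge2\delta>0$ along a subsequence. We work along that subsequence, and constants may now depend on $\delta$.

*Step 1: encoding the sign patterns.* Fix some $k\notin S$. By (A) and the Berry–Esseen theorem, $\mathbb P[|U_k|<2\tau]\le C\tau+C/\sqrt n$. Choose a constant $\tau\in(0,1)$ so that this is at most $\delta$ for large $n$.

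Let $j(a)\in S$ be the relevant index in the contrast $a$. For $\eta\in\{-1,1\}^S$ define

$$\phi_\eta=\min\Big\{\min_{j\in S}\Big(\frac{\eta_jU_j}\tau-1\Big),\ \min_{a\in\mathcal A}\Big(\frac{\eta_{j(a)}a'U}v+1\Big)\Big\},\qquad f_\eta=\min\{(\phi_\eta)_+,1\}.$$

These are functions of the sample $O=(O_1,\dots,O_n)$, where $O_i=(\mathbf x_i,y_i)$. At any sample, at most one $f_\eta$ is nonzero.

Suppose that $\widehat S(s)=S$ and $|U_k|\ge2\tau$. Then $|U_j|>2\tau$ for all $j\in S$, and each $a'U$ has the sign of $U_{j(a)}$. Thus $f_\eta=1$ for $\eta=\operatorname{sgn}U_S$. The vector-valued function $f=(f_\eta)_\eta$ therefore satisfies

$$\|f\|^2:=\sum_\eta\mathbb Ef_\eta^2\ge\delta.\tag{11}$$

*Step 2: the total influence of $f$ is bounded.* Each $\phi_\eta$ is a minimum of functions $b'U\pm1$, with $b$ in the set

$$\mathcal B=\{\pm e_j/\tau:j\in S\}\cup\{\pm a/v:a\in\mathcal A\}.$$

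We have $|\mathcal B|\le2p^2$, and $b'\Sigma b\le\tau^{-2}$ on $\mathcal B$. Let $L=(n/\log p)^{1/8}\to\infty$ and

$$\mathcal G=\Big\{(\mathbf x,y):|y|\le L,\ \max_{b\in\mathcal B}|b'\mathbf x|\le L\sqrt{\log p}\Big\}.$$

By (A), $\mathbb P[O_1\notin\mathcal G]\le2e^{-c_0L^2}+4p^{2-c_0L^2}\to0$.

Independently for each $i$, define $O_i^*$ as follows. If $O_i\notin\mathcal G$, set $O_i^*=O_i$. Otherwise draw $O_i^*$ afresh from the conditional law of $O_1$ given $O_1\in\mathcal G$. The pair $(O_i,O_i^*)$ is exchangeable.

Let $O^{(i)}$ be the sample with $O_i$ replaced by $O_i^*$, and let $U^{(i)}$ be the corresponding value of $U$. The operators $\Pi_ih=\mathbb E[h(O^{(i)})\mid O]$ are commuting orthogonal projections in $L^2$. Put $D=\sum_i(I-\Pi_i)$. By exchangeability,

$$\langle f,Df\rangle=\sum_i\sum_\eta\mathbb E\big(f_\eta(O^{(i)})-f_\eta(O)\big)_+^2.\tag{12}$$

For large $n$ and all $b\in\mathcal B$,

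$$|b'(U^{(i)}-U)|\le2L^2\sqrt{\log p/n}=2(\log p/n)^{1/4}<1.$$

If $f_\eta(O^{(i)})>0$, then $\eta_jU_j^{(i)}/\tau>1$, and hence $\eta_jU_j>0$, for all $j\in S$. So only $\eta=\operatorname{sgn}U_S$ contributes inside the expectation in (12).

For this $\eta$, let $\widehat b\in\mathcal B$ attain the minimum that defines $\phi_\eta(O)$. It does not depend on $i$, and

$$\big(f_\eta(O^{(i)})-f_\eta(O)\big)_+\le|\widehat b'(U^{(i)}-U)|.$$

The right side vanishes unless $O_i$ and $O_i^*$ both lie in $\mathcal G$. Since $(O_i^*)_i$ has the same law as $O$, it follows that

$$\langle f,Df\rangle\le4\,\mathbb E\max_{b\in\mathcal B}\frac1n\sum_i(y_i\,b'\mathbf x_i)^2\,\mathbb 1\{O_i\in\mathcal G\}.$$

The summands have mean at most $C$ and $\psi_1$ norm at most $CL^2$. Lemma 6 gives

$$\langle f,Df\rangle\le C+CL^2\sqrt{\log p/n}\le C.\tag{13}$$

*Step 3: a sign pattern survives resampling.* Let $\rho=\alpha/4$. Independently for each $i$, let $\widetilde O_i=O_i$ with probability $\rho$, and $\widetilde O_i=O_i^*$ otherwise. Then $\widetilde O$ has the law of $O$, and

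$$\mathbb E[f(\widetilde O)\mid O]=\prod_i\big(\Pi_i+\rho(I-\Pi_i)\big)f=\rho^Df.$$

We use the familiar passage from total influence to noise stability (see [13]). Jensen's inequality for the spectral measure of $D$, together with (11) and (13), gives

$$\sum_\eta\mathbb Ef_\eta(O)f_\eta(\widetilde O)=\langle f,\rho^Df\rangle\ge\|f\|^2\rho^{\langle f,Df\rangle/\|f\|^2}\ge\delta\rho^{C/\delta}.$$

The sum $\sum_\eta f_\eta(O)f_\eta(\widetilde O)$ is at most one. So with probability bounded away from zero, some $\eta$ has both $f_\eta(O)>0$ and $f_\eta(\widetilde O)>0$.

Let $\widetilde U$ and $\widetilde Z$ be computed from $\widetilde O$. On the event just described, every contrast satisfies $a'U>-v$ if $\eta_{j(a)}=1$, and $a'\widetilde U<v$ if $\eta_{j(a)}=-1$. Hence

$$\limsup\ \mathbb P\big[\exists a\in\mathcal A:\ a'U\le-v\ \text{ and }\ a'\widetilde U\ge v\big]<1.\tag{14}$$

*Step 4: some contrast changes sign.* For $a,b\in\mathcal A$, let $h(O_1)=y_1(a-b)'\mathbf x_1$. This variable is centered, with $\|h\|_2=d(a,b)$ and $\|h\|_4\le Cd(a,b)$. Therefore, uniformly in $a$ and $b$,

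$$\|\Pi_1h\|_2^2=\mathbb E[h^2\mathbb 1_{\mathcal G^c}]+\frac{(\mathbb E[h\mathbb 1_{\mathcal G^c}])^2}{\mathbb P[O_1\in\mathcal G]}=o(1)\,d(a,b)^2.$$

It follows that

$$\mathbb Eh(O_1)h(\widetilde O_1)=\rho\|h\|_2^2+(1-\rho)\|\Pi_1h\|_2^2=(\rho+o(1))\,d(a,b)^2.$$

So the increments of the i.i.d. summands of $\alpha\widetilde Z-Z$ have variances $(r^2+o(1))d(a,b)^2$, where

$$r^2=1+\alpha^2-2\alpha\rho=1+\alpha^2/2>1.$$

Their $\psi_1$ bounds follow from the triangle inequality. Apply Lemma 8 with the Gaussian family $rg$ and $\kappa=o(1)$. Since $v=o(w)$,

$$\max_a(\alpha\widetilde Z_a-Z_a)=(r+o_P(1))w.$$

Let $\widehat a$ attain this maximum. By (10), both $-Z_{\widehat a}$ and $\widetilde Z_{\widehat a}$ are at most $(1+o_P(1))w$. Consequently

$$\alpha\widetilde Z_{\widehat a}\ge(r-1-o_P(1))w,\qquad -Z_{\widehat a}\ge(1-\alpha-o_P(1))w.$$

Since $0\le\sqrt n\le(1-2\alpha)w$, we obtain

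$$\widehat a'\widetilde U\ge\Big(\frac{r-1}\alpha-o_P(1)\Big)w,\qquad \widehat a'U\le-(\alpha-o_P(1))w.$$

As $v=o(w)$, the probability in (14) tends to one. This contradiction proves (b).

**Part (c).** If (2) fails, choose $j\in S$ and $k\notin S$ with $c_j\le c_k$. Otherwise choose the pair $(j,k)$ of a contrast that attains $v$. If $X_j=\pm X_k$ almost surely, the two scores tie and recovery fails. In the remaining case put

$$b_\pm=(e_j\pm e_k)/\|X_j\pm X_k\|_2.$$

Because $\sigma_{jj}=\sigma_{kk}$, the variables $b_+'X$ and $b_-'X$ are orthonormal. By (A), the covariance matrix of $(b_+'U,b_-'U)$ has eigenvalues in $[K^{-2},C]$, and the summands have bounded third moments.

One coordinate of this pair has mean at most $\sqrt A$ while the other has nonnegative mean. Indeed, if (2) fails, then $b_-'c\le0\le b_+'c$. If (2) holds, both means are positive and one of them equals $\sqrt n/v$.

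Recovery requires $(b_+'U)(b_-'U)>0$. It therefore fails if the first of these coordinates falls more than $\sqrt A$ below its mean while the other exceeds its mean. Every subsequence has a further subsequence along which the centered pair converges to a nondegenerate Gaussian law. So this event has probability bounded away from zero. □

### 5.4 Proof of Theorem 2

Again take $\sigma_{00}=1$ and $c_j\ge0$. The vector $X-cY\sim\mathcal N(0,\Sigma-cc')$ is independent of $Y$. Conditioning on $\mathbf y=(y_i)$ shows that

$$U:=\frac{n\widehat c}{\|\mathbf y\|_2}=Rc+Z,$$

where $R=\|\mathbf y\|_2$ and $Z\sim\mathcal N(0,\Sigma-cc')$ is independent of $\mathbf y$. Let $M=\max_a(-a'Z)$. The event that $\widehat S(s)=S$ and $U_j>0$ for all $j\in S$ is exactly $\{R>M\}$.

The vector $G$ has the law of $-Z+\sqrt2\,\xi c$, with $\xi$ an independent standard normal variable. Since $a'c=1$, this gives $\mathbb EM=w$. Also $\operatorname{Var}(a'Z)=a'\Sigma a-1\le v^2-1$, and $R$ is a 1-Lipschitz function of $\mathbf y$. So $M-R$ is a $v$-Lipschitz function of a standard Gaussian vector. By Lemma 5(ii), $\sqrt{n-1}\le\mathbb ER\le\sqrt n$. Lemma 5(i) now proves (a). For $n\le w^2$ it also gives

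$$\mathbb P[R>M]\le e^{-(w-\sqrt n)^2/(2v^2)}.$$

It remains to bound the probability of recovery with a wrong sign when $\Sigma$ has unit diagonal. For $j\in S$, the vector $e_j/c_j$ is a convex combination of the two contrasts of any pair $(j,k)$. Hence $c_j\ge1/v$. Let $\nu^2=\max_{j\in S}(1-c_j^2)$. If $\nu=0$, there are no wrong signs, so assume that $\nu>0$.

Condition on $R$, fix $k\notin S$ and let $\tau>0$. By (2), $\operatorname{Var}Z_k=1-c_k^2\ge\nu^2$, so $\mathbb P[|U_k|<\tau\nu\mid R]\le\tau$. Outside this event, recovery with sign pattern $\eta$ implies

$$\mathcal C_\eta=\{\eta_jU_j\ge\tau\nu\text{ for all }j\in S\}.$$

In standard Gaussian coordinates for $Z$, the open $\tau$-neighborhood of $\mathcal C_\eta$ lies in $\mathcal O_\eta=\{\eta_jU_j>0\text{ for all }j\in S\}$. If some $\eta_j=-1$, then $\mathbb P[\mathcal O_\eta\mid R]\le\Phi(-R/v)$. We have $\Phi(-x-\tau)\le e^{-\tau x}\Phi(-x)$ for $x\ge0$, so Lemma 5(iii) gives

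$$\mathbb P[\mathcal C_\eta\mid R]\le e^{-\tau R/v}\,\mathbb P[\mathcal O_\eta\mid R].$$

The events $\mathcal O_\eta$ are disjoint. By Lemma 5(i) and $v\ge1$, recovery with a wrong sign therefore has probability at most

$$\tau+\mathbb Ee^{-\tau R/v}\le\tau+e^{-\tau\ell+\tau^2/2}.$$

Taking $\tau=(\log\ell)/\ell\le1/e$ proves (b). □

### 5.5 Proof of Corollary 3

Let $x=\log(1/\delta')$, so that $x\le\min\{s/2,\log(1/\delta)\}$. For a centered Gaussian vector $H$, consider the seminorm

$$\mathfrak m(H)=\mathbb E\max_l|H_l|+\sqrt{2x}\max_l\|H_l\|_2.$$

Every contrast has denominator at least $\gamma$. By (3) and (4),

$$\gamma(w+v\sqrt{2x})\le\sqrt{\sigma_{00}}\,\big[\mathfrak m(X_S)+\mathfrak m((B_kX_S)_k)+\mathfrak m((E_k)_k)\big].\tag{15}$$

If $H$ has $r$ coordinates with standard deviations at most $\nu$, then

$$\mathfrak m(H)\le\nu\big(\sqrt{2\log2r}+\sqrt{2x}\big)\le2\nu\sqrt{\log(4r/\delta)}.\tag{16}$$

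Since $\mathbb E(\sum_{j\in S}X_j^2)^{1/2}\le\sqrt{\Lambda s}$ and $2x\le s$, we also have

$$\mathfrak m(X_S)+\mathfrak m((B_kX_S)_k)\le2\sqrt{\Lambda s}\,\big(1+\max_k\|B_k\|_2\big).\tag{17}$$

In the first two terms of (15), use $\sqrt{\sigma_{00}}\le\sigma+\sqrt\Lambda\|\beta\|_2$. Bound the part multiplied by $\sqrt\Lambda\|\beta\|_2$ with (17), and all other parts with (16). This gives

$$\gamma(w+v\sqrt{2x})\le\tfrac{\sqrt3}2\sqrt n\,\gamma_n,$$

and hence $(w+v\sqrt{2x})^2<3n/4$. Finally, $\gamma_n<\gamma\le\Lambda\|\beta\|_2$ forces $n>64s$, so $3n/4\le n-1$. □

### 5.6 Proof of Theorem 4

The argument uses the softmax interpolation of Chatterjee [3], in the form for functions of Gaussian variables due to Nourdin, Peccati and Viens [12]. For $a=(j,k)\in S\times S^C$ put

$$Q_a=1-\frac{q_j-q_k}{\Gamma_{jj}-\Gamma_{kk}}.$$

These variables are centered, and recovery is the event $\max_aQ_a<1$. Let $g$ be an independent centered Gaussian vector with the covariance of $Q$, so that $\mathbb E\max_ag_a=w_T$. The case $v_T=0$ is trivial, so assume that $v_T>0$. Parts (a) and (b) follow from

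$$\mathbb E\big|\max_aQ_a-w_T\big|\le o(w_T)+Cv_T,\tag{18}$$

which we now prove.

Write $\widehat\mu_t=\Sigma\beta_t+\sigma_n\Sigma^{1/2}z_t$, with independent standard Gaussian vectors $z_t$. Every linear combination $W$ of the $Q_a$ has the form

$$W=\sum_t(l_t'z_t+z_t'Az_t-\operatorname{tr}A),\qquad d^2:=\operatorname{Var}W=\sum_t\|l_t\|_2^2+2T\|A\|_F^2,$$

where $A$ is symmetric and does not depend on $t$. For smooth Lipschitz $\psi$, and more generally for smooth $\psi$ with polynomially bounded gradient, Gaussian integration by parts gives $\mathbb E[W\psi(z)]=\mathbb E\sum_t(l_t+Az_t)'\nabla_t\psi$. Define

$$J(W)=\sum_t(l_t+Az_t)'\nabla_tW=\sum_t\|l_t\|_2^2+3\sum_tl_t'Az_t+2\sum_tz_t'A^2z_t.$$

Its mean is $d^2$. The middle term is Gaussian with variance at most $Cd^4/T$. The variables $z_t'A^2z_t$ are independent, with $\psi_1$ norms at most $C\|A\|_F^2\le Cd^2/T$. By Lemma 6,

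$$\mathbb P[|J(W)-d^2|>xd^2]\le4e^{-c_0T\min(x,x^2)}.\tag{19}$$

Let $h=C_2\sqrt{\log(pT)/T}\to0$, with $C_2$ a large constant. Integrating (19) gives, for large $T$,

$$\mathbb E\big(|J(W)-d^2|-hd^2\big)_+\le Cd^2(pT)^{-4}.\tag{20}$$

Put $\theta=T/v_T$, $F(u)=\theta^{-1}\log\sum_ae^{\theta u_a}$ and $\pi_a=\partial_aF$. For $\lambda\in[0,1]$ let

$$\varphi_\pm(\lambda)=\mathbb EF\big(\sqrt\lambda\,Q+\sqrt{(1-\lambda)(1\pm h)}\,g\big).$$

The Hessian of $F$ is $\theta\sum_{a<b}\pi_a\pi_b(e_a-e_b)(e_a-e_b)'$. Integrating by parts in $z$ and in $g$ gives

$$\varphi_\pm'(\lambda)=\frac\theta2\sum_{a<b}\mathbb E\Big[\pi_a\pi_b\big(J(Q_a-Q_b)-(1\pm h)\operatorname{Var}(Q_a-Q_b)\big)\Big].$$

There are at most $p^4$ terms, and $\operatorname{Var}(Q_a-Q_b)\le4v_T^2$. By (20), $\varphi_+'\le Cv_T$ and $\varphi_-'\ge-Cv_T$. Moreover, $0\le F(u)-\max_au_a\le2v_T(\log p)/T$. Integrating over $\lambda$ yields

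$$\big|\mathbb E\max_aQ_a-w_T\big|\le hw_T+Cv_T.$$

For $W=Q_a$ we have $\|\nabla W\|_2^2\le2\sum_t\|l_t\|_2^2+8\sum_tz_t'A^2z_t$. Lemmas 5(ii) and 6 therefore give

$$\operatorname{Var}\max_aQ_a\le\mathbb E\max_a\|\nabla Q_a\|_2^2\le Cv_T^2.$$

This proves (18).

For (c), choose $a$ with $\operatorname{Var}Q_a=v_T^2$ and put $W=Q_a/v_T$. For smooth $\psi$ with bounded derivative, $\mathbb E[W\psi(W)]=\mathbb E[J(W)\psi'(W)]$. By (19), $J(W)\to1$ in $L^1$. Stein's characterization of the normal law then shows that $W$ converges in distribution to $\mathcal N(0,1)$. The failure probability is at least $\mathbb P[W\ge1/v_T]$, which is bounded away from zero. □
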